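\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Spectra of Clustered Multivariate Vandermonde Matrices:\\ a Short Proof by Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Vandermonde matrix $U_N$ with frequencies in $\{-N,\dots,N\}^d$ and with nodes on the $d$-dimensional torus that form clusters of diameter at most $h$, at mutual distance at least $\eta$. Diab and Batenkov showed that its singular values have the orders $N^{d/2}(Nh)^j$, with multiplicities given by the ranks of polynomial interpolation on the clusters. We give a short, self-contained proof. One induction shows that the moments of degree less than $s$ of a cluster of $s$ nodes control all its other moments. The theorem then follows from a Taylor expansion, a summation by parts and the Courant--Fischer principle. Neither the univariate nor the single-cluster case is assumed.

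The argument also gives more. It allows $\eta$ to be of order $1/N$, it needs no lower bound on $Nh$, and it shows that the angle between the column spaces of two clusters is at least
\[
\frac{\pi}{2}-\frac{C}{N\eta}
\]
whenever $Nh$ is bounded, whatever the geometry inside the clusters.
\end{abstract}

\section{Introduction}\label{sec:intro}

Write $\TT^d:=(\RR/2\pi\ZZ)^d$ and $\Gg_N:=\{-N,\dots,N\}^d$, where $d,N\ge1$. To a set $\XX\subset\TT^d$ of $n$ nodes we attach the Vandermonde matrix
\begin{equation}\label{eq:U}
U_N=U_N(\XX):=\big[e^{\imath\langle\omega,x\rangle}\big]_{\omega\in\Gg_N}^{x\in\XX}\in\CC^{(2N+1)^d\times n}.
\end{equation}
It maps the amplitudes of point sources located at $\XX$ to their low-frequency Fourier data, so its singular values measure the stability of super-resolution. We are interested in all of them, in the case where $\XX$ splits into separated clusters of diameter $h\lesssim1/N$.

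For $d=1$ the answer was found by Batenkov, Diederichs, Goldman and Yomdin \cite{BDGY}. Using bases of divided differences, they proved that the column spaces of different clusters are almost orthogonal. Each cluster of $s$ roughly equispaced nodes then contributes one singular value of each order $N^{1/2}(Nh)^j$, $0\le j<s$.

For $d>1$ the orders depend on which polynomials vanish on the clusters. The effect of geometry on the smallest singular value was studied by Kunis and Nagel \cite{KN} and by Li \cite{Li}. Diab and Batenkov \cite{DB1} found the whole spectrum of one cluster. Building on \cite{WZ,BU}, they expanded the Gram matrix in the flat limit and compared the asymptotics of its eigenvalues with those of its determinant.

The case of several clusters is the main result of their later paper \cite[Theorem~2]{DB2}: the order $N^{d/2}(Nh)^j$ occurs exactly $\ell_j$ times, where $\ell_j$ is the total rank gained by interpolation on the clusters when the degree is raised from $j-1$ to $j$. Their proof, the only one we know of, is a reduction to one dimension. Ball's cube slicing theorem and a lattice point count provide an integer direction that separates two clusters. A rotated cube inside $\Gg_N$ is cut into lattice lines in that direction, and the remaining rows are estimated separately. The main theorems of \cite{BDGY} and \cite{DB1} are then applied.

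In this paper we prove the theorem directly, with none of these ingredients. We show that $N^{-d/2}\|U_Na\|$ is comparable to the Euclidean norm of the low-degree moments of the amplitudes $a$ on the rescaled clusters. A moment of degree $j$ carries the factor $(Nh)^j$, so the orders and their multiplicities can be read off at once (Theorem~\ref{thm:main}). Three restrictions of \cite{DB2} disappear. The separation $\eta$ need not exceed a fixed constant, $Nh$ need not be bounded below, and $Nh$ need only be bounded above rather than small. The estimate $O(N^{-1}+Nh+N^{-1/2})$ of \cite[Theorem~6]{DB2} for the deviation from orthogonality becomes $O(1/(N\eta))$ (Theorem~\ref{thm:orth}). Our constants are poor as functions of the number of nodes in a cluster, and we do not revisit the application to min-max bounds in \cite{DB2}.

The individual tools have a history. Bounding all Taylor coefficients by the first few is the \emph{Taylor domination} of Batenkov and Yomdin \cite{BY}, which for power sums goes back to Tur\'an. Lemma~\ref{lem:dom} is a multivariate form of the induction in \cite[Theorem~4.1]{BY}. The use of Taylor domination to compare Fourier data with moments on the line is discussed in \cite{FGY}, and an analogous comparison for multivariate Gaussian mixtures appears in \cite{DWYZ}. The idea of decoupling clusters by near-orthogonality is from \cite{BDGY}. Summation by parts is used in \cite[Lemma~3]{DB2} for the remaining rows; here it is applied to the entire inner product. The subspaces that give our upper bounds in the Courant--Fischer principle are those of \cite{WZ,DB1}. What we add is the observation that one moment bound settles both the single-cluster problem and the interaction between clusters.

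Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} states the theorem and derives it from the comparison with moments, which is proved in Sections~\ref{sec:single}, \ref{sec:orth} and~\ref{sec:full}.

\section{Preliminaries}\label{sec:pre}

Fix an integer $s\ge1$ and a real number $R\ge1$. They will bound the number of nodes in a cluster and the product $Nh$, respectively. A \emph{constant} is a positive number that depends only on $d$, $s$ and $R$.

We write $\|\cdot\|$ for the Euclidean norm, $Q:=[-1,1]^d$ for the cube, and $\|x\|_{\TT^d}:=\min_{r\in(2\pi\ZZ)^d}\|x+r\|_\infty$. For $\alpha\in\ZZ_+^d$ the symbols $|\alpha|$, $\alpha!$ and $z^\alpha$ have their usual meaning. The singular values of a matrix with $n$ columns are $\sigma_1\ge\dots\ge\sigma_n$.

\begin{definition}[Clustered configuration]\label{def:conf}
Let $h>0$ and $0<\eta\le2\pi$. A partition $\XX=\Cc_1\sqcup\dots\sqcup\Cc_M$ into nonempty \emph{clusters} of at most $s$ nodes is an \emph{$(h,s,\eta)$-configuration} if
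\begin{itemize}
\item $\|x-x'\|_{\TT^d}\le h$ for $x,x'$ in the same cluster;
\item $\|x-x'\|_{\TT^d}\ge\eta$ for $x,x'$ in different clusters.
\end{itemize}
Choose a node $c_i\in\Cc_i$ and write each $x\in\Cc_i$ as $x=c_i+hy_x \pmod{2\pi}$ with $y_x\in Q$. The set $Y_i:=\{y_x:x\in\Cc_i\}$ is the \emph{shape} of $\Cc_i$.
\end{definition}

\begin{definition}[Interpolation ranks]\label{def:rank}
For a finite set $Y\subset\RR^d$ let $V_{\le j}(Y):=[y^\alpha]_{y\in Y}^{|\alpha|\le j}$, with one row for each point. For $j\ge0$ put
\[
A_j:=\diag\big(V_{\le j}(Y_1)^T,\dots,V_{\le j}(Y_M)^T\big),\qquad r_j:=\rank A_j,\qquad \ell_j:=r_j-r_{j-1},
\]
where $A_{-1}:=0$ and $r_{-1}:=0$. Let $\gamma_j>0$ be the least nonzero singular value of $A_j$.
\end{definition}

These quantities depend only on the shapes. Translations and dilations preserve the polynomials of degree at most $j$. Hence, identifying $\Cc_i$ with its lift $c_i+hY_i\subset\RR^d$, we have
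\[
\ell_j=\sum_{i=1}^M\big(\rank V_{\le j}(\Cc_i)-\rank V_{\le j-1}(\Cc_i)\big),
\]
which is the multiplicity defined in \cite{DB2}.

For distinct $y,y'\in Y_i$ let $k=k(y,y')$ be a coordinate in which they differ most. The polynomial
\begin{equation}\label{eq:lagrange}
L_y(z):=\prod_{y'\in Y_i\setminus\{y\}}\frac{z_k-y'_k}{y_k-y'_k}
\end{equation}
has degree less than $s$, equals $1$ at $y$ and vanishes on the rest of $Y_i$. Thus $r_{s-1}=\ell_0+\dots+\ell_{s-1}=n$.

\begin{definition}[Moment norm]\label{def:J}
For amplitudes $a=(a_x)_{x\in\XX}\in\CC^n$ let
\[
J_i(a)^2:=\sum_{|\alpha|<s}\Big|\sum_{x\in\Cc_i}a_x\,(Nh\,y_x)^\alpha\Big|^2,\qquad J(a)^2:=\sum_{i=1}^MJ_i(a)^2 .
\]
In other words, $J(a)$ is the norm of the vector $A_{s-1}a$ after each entry of degree $q$ is multiplied by $(Nh)^q$.
\end{definition}

\section{Main result and outline of the proof}\label{sec:main}

Let $\XX$ be an $(h,s,\eta)$-configuration with $Nh\le R$. Grouping the columns by clusters gives $U_Na=u_1+\dots+u_M$, where
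\begin{equation}\label{eq:split}
u_i(\omega)=e^{\imath\langle\omega,c_i\rangle}f_i(\omega/N),\qquad f_i(t):=\sum_{x\in\Cc_i}a_x\,e^{\imath\langle t,\,Nh\,y_x\rangle}.
\end{equation}
So $u_i$ is a plane wave times a slowly varying envelope. Because of cancellation, the envelope may be far smaller than the amplitudes, and estimates in terms of $\|a\|$ lose too much. We measure it by $J_i(a)$ instead. The steps are these.
\begin{enumerate}
\item On $Q$, the envelope $f_i$ and its gradient are $O(J_i(a))$, and $\|u_i\|$ is comparable to $N^{d/2}J_i(a)$ (Section~\ref{sec:single}).
\item Two of the points $c_i$ differ by at least $\eta$ in some coordinate. Summing by parts in that coordinate shows that the vectors $u_i$ are almost orthogonal (Section~\ref{sec:orth}).
\item Consequently there are constants $C_1,C_4,C_5$ such that, if $N\eta\ge C_1M$, then
\begin{equation}\label{eq:equiv}
C_4N^{d/2}J(a)\le\|U_Na\|\le C_5N^{d/2}J(a)\qquad\text{for all }a\in\CC^n
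\end{equation}
(Proposition~\ref{prop:equiv} in Section~\ref{sec:full}).
\end{enumerate}

\begin{theorem}[All singular values]\label{thm:main}
There are constants $C_1,C_2,C_3$, depending only on $d,s,R$, with the following property. Let $\XX$ be an $(h,s,\eta)$-configuration with $M$ clusters, and suppose that $Nh\le R$ and $N\eta\ge C_1M$. Then for $0\le j<s$,
\begin{align}
\sigma_k(U_N)&\ge C_2\,\gamma_j\,N^{d/2}(Nh)^j &&\text{if } k\le r_j,\label{eq:lower}\\
\sigma_k(U_N)&\le C_3\,N^{d/2}(Nh)^j &&\text{if } k>r_{j-1}.\label{eq:upper}
\end{align}
Thus the $n$ singular values fall into the groups $r_{j-1}<k\le r_j$, and the $j$th group consists of exactly $\ell_j$ values of order $N^{d/2}(Nh)^j$.
\end{theorem}

\begin{proof}
Put $\epsilon:=Nh$. Since $\epsilon\le R$ and $R\ge1$, we have $\epsilon^{q'}\le R^s\epsilon^{q}$ whenever $0\le q\le q'<s$.

Let $a\in(\ker A_j)^\perp$, a space of dimension $r_j$. Keeping only the moments of degree at most $j$, we get
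\[
J(a)\ge R^{-s}\epsilon^j\|A_ja\|\ge R^{-s}\gamma_j\,\epsilon^j\|a\|.
\]
Now let $a\in\ker A_{j-1}$, a space of codimension $r_{j-1}$. The moments of degree less than $j$ vanish, so
\[
J(a)\le R^s\epsilon^j\|A_{s-1}a\|\le R^ss^{(d+1)/2}\epsilon^j\|a\|,
\]
because each block of $A_{s-1}$ has at most $s^d$ rows, at most $s$ columns, and entries in $[-1,1]$. By \eqref{eq:equiv} and the Courant--Fischer principle, these two estimates give \eqref{eq:lower} and \eqref{eq:upper}.
\end{proof}

\begin{remark}[The statement in \cite{DB2}]\label{rem:source}
Theorem~2 of \cite{DB2} has further hypotheses. There $\eta$ is at least a fixed number depending on $d$, distinct nodes of a cluster are at least $\tau h$ apart, and $N\ge N_0$ lies in a window $\lambda\epsilon_0<N\tau h<\epsilon_0$, where $0<\lambda<1$ and $\epsilon_0$ is below some threshold $\epsilon_*$. Whatever the value of $\epsilon_*$, that theorem follows from Theorem~\ref{thm:main} with $s=\max_i|\Cc_i|$, $R=\max\{1,\epsilon_*/\tau\}$ and $N_0=C_1M/\eta$. Neither $N_0$ nor the bounds depend on $\lambda$ or $\epsilon_0$.
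\end{remark}

\begin{remark}[Dependence on the shapes]\label{rem:shape}
As in \cite{DB1}, the word ``order'' refers to fixed shapes, with $N$ and $h$ varying. Some factor such as $\gamma_j$ is unavoidable. Indeed, the shape $\{(0,0),(1,0),(\frac12,\xi)\}$ has $r_1=3$ for $\xi\ne0$, but as $\xi\to0$ its $\sigma_3$ tends to that of three collinear nodes, which is at most $C_3N(Nh)^2$.

Within the window of Remark~\ref{rem:source}, the shapes may even vary with $N$ and $h$, if the bounds are allowed to depend on $\tau,\lambda,\epsilon_0$. The moduli of the coefficients of \eqref{eq:lagrange} sum to at most $(2/\tau)^{s-1}$, so $\gamma_{s-1}\ge s^{-1/2}(\tau/2)^{s-1}$. Then \eqref{eq:lower} with $j=s-1$ and \eqref{eq:upper} with $j=0$ give $C_2s^{-1/2}(\lambda\epsilon_0/2)^{s-1}\le N^{-d/2}\sigma_k\le C_3$ for all $k$, while each $(Nh)^j$ is bounded above and below in the window.
\end{remark}

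\section{Moments of a single cluster}\label{sec:single}

In this section $z_1,\dots,z_p\in[-R,R]^d$ and $a_1,\dots,a_p\in\CC$ are arbitrary, with $1\le p\le s$. We put
\[
m_\alpha:=\sum_{\nu=1}^pa_\nu z_\nu^\alpha,\qquad J^2:=\sum_{|\alpha|<s}|m_\alpha|^2,\qquad
f(t):=\sum_{\nu=1}^pa_\nu e^{\imath\langle t,z_\nu\rangle}=\sum_\alpha m_\alpha\frac{(\imath t)^\alpha}{\alpha!}.
\]

\begin{lemma}[Taylor domination]\label{lem:dom}
With $K:=(1+R)^s$, we have $|m_\alpha|\le K^{|\alpha|}J$ for every $\alpha\in\ZZ_+^d$.
\end{lemma}

\begin{proof}
We use induction on $|\alpha|$. The claim is clear for $|\alpha|<s$. If $|\alpha|\ge s$, factor the monomial as $X^\alpha=X^\beta X_{k_1}\cdots X_{k_p}$, where the indices $k_\nu$ may repeat. The polynomial
\[
P(X):=X^\beta\prod_{\nu=1}^p\big(X_{k_\nu}-z_{\nu,k_\nu}\big)
\]
vanishes at every $z_\nu$. It equals $X^\alpha$ plus terms of lower degree, and the moduli of its coefficients sum to at most $(1+R)^p\le K$. Expanding the identity $\sum_\nu a_\nu P(z_\nu)=0$ therefore gives
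\[
|m_\alpha|\le K\max_{|\alpha'|<|\alpha|}|m_{\alpha'}|\le K^{|\alpha|}J.\qedhere
\]
\end{proof}

\begin{lemma}[Size of the envelope]\label{lem:env}
There are constants $B,b,N_1$ such that
\begin{enumerate}
\item $|f|\le BJ$ and $|\partial_kf|\le BJ$ on $Q$, for $k=1,\dots,d$;
\item $\sum_{\omega\in\Gg_N}|f(\omega/N)|^2\ge b^2N^dJ^2$ for all $N\ge N_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Insert Lemma~\ref{lem:dom} into the Taylor series of $f$ and of $\partial_kf$. Since $\sum_\alpha K^{|\alpha|}/\alpha!=e^{dK}$, the first claim holds with $B:=Ke^{dK}$.

For the second claim we may assume $J=1$. All norms on the polynomials of degree less than $s$ are equivalent, so there is $\kappa=\kappa(d,s)\in(0,1]$ such that
\[
\max_{t\in Q}\Big|\sum_{|\alpha|<s}w_\alpha\frac{(\imath t)^\alpha}{\alpha!}\Big|\ge\kappa\|w\|\qquad\text{for all }w.
\]
Put $\rho:=\kappa/(3B)<1$ and expand $f(\rho t)$. The terms of degree less than $s$ have $w_\alpha=\rho^{|\alpha|}m_\alpha$, so $\|w\|\ge\rho^{s-1}$. By Lemma~\ref{lem:dom}, the other terms contribute at most $B\rho^s$ on $Q$. Hence there is a point $t_0\in\rho Q\subset Q$ with
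\[
|f(t_0)|\ge\kappa\rho^{s-1}-B\rho^s=2B\rho^s.
\]
Let $\delta:=\rho^s/d$, and take an axis-parallel cube of side $\delta$ that lies in $Q$ and has a vertex at $t_0$. By the first claim, $|f|\ge2B\rho^s-dB\delta=B\rho^s$ on this cube. If $N\ge N_1:=1/\delta$, the cube contains at least $\lfloor\delta N\rfloor^d\ge(\delta N/2)^d$ of the points $\omega/N$. So we may take $b:=B\rho^s(\delta/2)^{d/2}$.
\end{proof}

When $Nh\le R$, Lemma~\ref{lem:env} applies to each envelope $f_i$ in \eqref{eq:split}, with the points $Nh\,y_x$ and $J=J_i(a)$. As $|\Gg_N|\le(3N)^d$, it gives
\begin{equation}\label{eq:single}
b\,N^{d/2}J_i(a)\le\|u_i\|\le B\,(3N)^{d/2}J_i(a)\qquad\text{for }N\ge N_1.
\end{equation}

\section{Orthogonality of cluster subspaces}\label{sec:orth}

As $a$ varies, the vectors $u_i$ of \eqref{eq:split} range independently over the column spaces of the matrices $U_N(\Cc_i)$. Define the constant $C_0:=\max\{2\pi N_1,\ 3^d\pi B^2/b^2\}$.

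\begin{theorem}[Near-orthogonality]\label{thm:orth}
Let $\XX$ be an $(h,s,\eta)$-configuration with $Nh\le R$. For all $a\in\CC^n$ and $i\ne i'$,
\[
|\langle u_i,u_{i'}\rangle|\le\frac{C_0}{N\eta}\,\|u_i\|\,\|u_{i'}\|.
\]
In particular, the smallest principal angle between the column spaces of $U_N(\Cc_i)$ and $U_N(\Cc_{i'})$ is at least $\frac\pi2-\frac{\pi C_0}{2N\eta}$.
\end{theorem}

\begin{proof}
If $N<N_1$, then $N\eta\le C_0$ and the Cauchy--Schwarz inequality suffices. Let $N\ge N_1$, and put $\theta:=c_i-c_{i'}$, $g:=f_i\overline{f_{i'}}$ and $G:=B^2J_i(a)J_{i'}(a)$. Then
\[
\langle u_i,u_{i'}\rangle=\sum_{\omega\in\Gg_N}e^{\imath\langle\omega,\theta\rangle}g(\omega/N).
\]
Since $\|\theta\|_{\TT^d}\ge\eta$, there is a coordinate $k$ for which $\zeta:=e^{\imath\theta_k}$ satisfies $|1-\zeta|\ge2\eta/\pi$. By Lemma~\ref{lem:env}, $|g|\le G$ and $|\partial_kg|\le2G$ on $Q$.

Fix all coordinates of $\omega$ except $\omega_k=q$, and write $g_q$ for $g(\omega/N)$. Then
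\[
(1-\zeta)\sum_{q=-N}^Ng_q\zeta^q=g_{-N}\zeta^{-N}-g_N\zeta^{N+1}+\sum_{q=-N+1}^N(g_q-g_{q-1})\zeta^q,
\]
and the right-hand side has modulus at most $2G+2N\cdot2G/N=6G$. There are at most $(3N)^{d-1}$ choices of the fixed coordinates. Summing over them and using \eqref{eq:single}, we obtain
\[
|\langle u_i,u_{i'}\rangle|\le(3N)^{d-1}\,\frac{3\pi G}{\eta}\le\frac{3^d\pi B^2}{b^2}\cdot\frac{\|u_i\|\,\|u_{i'}\|}{N\eta}.
\]
The bound on the angle follows from $\arccos v\ge\frac\pi2(1-v)$ for $0\le v\le1$.
\end{proof}

\section{Description of the full spectrum}\label{sec:full}

It remains to add up the clusters.

\begin{proposition}\label{prop:equiv}
Let $\XX$ be an $(h,s,\eta)$-configuration with $M$ clusters. If $Nh\le R$ and $N\eta\ge C_1M$, where $C_1:=2C_0$, then \eqref{eq:equiv} holds with $C_4:=b/2$ and $C_5:=2\cdot3^{d/2}B$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:orth} and the Cauchy--Schwarz inequality,
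\begin{equation}\label{eq:decouple}
\Big|\,\|U_Na\|^2-\sum_{i}\|u_i\|^2\Big|\le\frac{C_0}{N\eta}\Big(\sum_i\|u_i\|\Big)^2\le\frac{C_0M}{N\eta}\sum_i\|u_i\|^2,
\end{equation}
and $C_0M/(N\eta)\le\frac12$. Moreover $N\ge C_0/(2\pi)\ge N_1$, so \eqref{eq:single} applies to every $u_i$. Squaring it and summing over $i$ gives \eqref{eq:equiv}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Let $\tilde\sigma_1\ge\dots\ge\tilde\sigma_n$ be the singular values of the matrices $U_N(\Cc_1),\dots,U_N(\Cc_M)$ taken together. Under the hypotheses of Proposition~\ref{prop:equiv}, the Courant--Fischer principle turns \eqref{eq:decouple} into
\[
\Big(1-\frac{C_0M}{N\eta}\Big)^{1/2}\tilde\sigma_k\le\sigma_k(U_N)\le\Big(1+\frac{C_0M}{N\eta}\Big)^{1/2}\tilde\sigma_k,\qquad k=1,\dots,n,
\]
which sharpens \cite[Proposition~3]{DB2}. In the same way, \eqref{eq:equiv} shows that the singular values of $N^{-d/2}U_N$ agree, up to constants, with those of the real matrices $V_{\le s-1}(Nh\,Y_i)^T$ taken together. This last statement is uniform in the shapes, so it also covers clusters of unequal diameters and nearly degenerate clusters.
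\end{remark}

\begin{thebibliography}{DWYZ20}

\bibitem[BU21]{BU}
S.~Barthelm\'e and K.~Usevich.
Spectral properties of kernel matrices in the flat limit.
\emph{SIAM J. Matrix Anal. Appl.} 42 (2021). arXiv:1910.14067.

\bibitem[BDGY21]{BDGY}
D.~Batenkov, B.~Diederichs, G.~Goldman and Y.~Yomdin.
The spectral properties of Vandermonde matrices with clustered nodes.
\emph{Linear Algebra Appl.} 609 (2021). arXiv:1909.01927.

\bibitem[BY13]{BY}
D.~Batenkov and Y.~Yomdin.
Taylor domination, Tur\'an lemma, and Poincar\'e--Perron sequences.
arXiv:1301.6033.

\bibitem[DB24]{DB1}
N.~Diab and D.~Batenkov.
Spectral properties of infinitely smooth kernel matrices in the single cluster limit, with applications to multivariate super-resolution.
arXiv:2407.10600.

\bibitem[DB26]{DB2}
N.~Diab and D.~Batenkov.
Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem.
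arXiv:2610.24670.

\bibitem[DWYZ20]{DWYZ}
N.~Doss, Y.~Wu, P.~Yang and H.~H.~Zhou.
Optimal estimation of high-dimensional Gaussian location mixtures.
arXiv:2002.05818.

\bibitem[FGY19]{FGY}
O.~Friedland, G.~Goldman and Y.~Yomdin.
Exponential Taylor domination.
arXiv:1909.04918.

\bibitem[KN20]{KN}
S.~Kunis and D.~Nagel.
On the smallest singular value of multivariate Vandermonde matrices with clustered nodes.
\emph{Linear Algebra Appl.} 604 (2020). arXiv:1907.07119.

\bibitem[Li24]{Li}
W.~Li.
Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry.
arXiv:2407.10313.

\bibitem[WZ15]{WZ}
A.~J.~Wathen and S.~Zhu.
On spectral distribution of kernel matrices related to radial basis functions.
\emph{Numer. Algorithms} 70 (2015).

\end{thebibliography}

\end{document}
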